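\documentclass[12pt]{article}
\usepackage{times,amsmath,amsfonts,amsthm,amssymb,fullpage,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\Ot}{\widetilde O}
\newcommand{\hk}{\hat\kappa}
\allowdisplaybreaks

\begin{document}
\title{\textbf{On the Sharp Total Variation Threshold and an Optimality Property of the Normalized Inverse-Gaussian Quantile Process}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the concentration parameter $a$ is large, the normalized inverse-Gaussian quantile process has the same Gaussian limit as the quantile process of a sample of size $a$. We determine how far this limit holds in total variation. For a uniform base measure, and for central quantiles of a smooth one, it holds jointly for $m$ equally spaced quantiles if and only if $m=o(a^{2/3})$, and we compute the limiting distance at the threshold. The classical range for sample quantiles is $m=o(a^{1/2})$. We then prove a matching lower bound. When the error is maximized over all grids with a given minimal spacing, no species sampling process with uniform base measure is approximated by the Brownian bridge on a finer scale. At the threshold, the smallest possible limiting error is attained by a normalized inverse-Gaussian process with a slightly reduced concentration parameter.
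\end{abstract}

\section{Introduction}
Many priors of Bayesian nonparametric inference behave like an empirical distribution when their concentration is large. Brownian bridge limits of this kind were obtained by Lo (1987) for the Dirichlet process and by James (2008) for the two-parameter Poisson-Dirichlet process; for Dirichlet quantiles see Hjort and Petrone (2007). Al Labadi and Zarepour (2012) treated the normalized inverse-Gaussian process of Lijoi, Mena and Pr\"unster (2005) together with its quantile process. Here we ask how many quantiles can be observed before this limit ceases to describe their joint distribution.

We first recall the process. Let $W$ be a Brownian motion with unit variance and unit drift, and put $\sigma(y)=\inf\{t:W(t)>y\}$. Then $\sigma$ is the subordinator with L\'evy density $(2\pi)^{-1/2}x^{-3/2}e^{-x/2}$. The \emph{normalized inverse-Gaussian process} with concentration parameter $a$ and base distribution $H$ on $\mathbb R$ has the distribution function
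\begin{equation}\label{def}
P_{H,a}(x)=\sigma(aH(x))/\sigma(a).
\end{equation}
Write $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, let $\lambda$ be the uniform distribution on $[0,1]$, and let $B$ be a standard Brownian bridge. Corollary 1 of Al Labadi and Zarepour (2012) states that, on compact intervals where $H^{-1}$ is smooth with positive derivative,
\begin{equation}\label{AZ}
Q_{H,a}=\sqrt a\,\big(P_{H,a}^{-1}-H^{-1}\big)\overset{d}\to (H^{-1})'\,B\qquad\text{as }a\to\infty .
\end{equation}
In their Remark 1 they point out that the masses of a fixed number of sets are asymptotically normal even in total variation.

For sample quantiles, normality in total variation with a growing number of quantiles was studied by Weiss (1969), Ikeda and Matsunawa (1972) and Reiss (1989, Section 4.5). For $m$ equally spaced quantiles of a uniform sample of size $a$, the bound of Reiss is of order $m/\sqrt a$. The same order appears in the sharp bounds of Carpentier, Duval and Mariucci (2021) for $m$ increments of a skewed L\'evy process on $[0,a]$. In both cases the obstruction is skewness. We show that the quantiles of $P_{H,a}$ pass this barrier, and that they go as far as is possible in the following class.

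A \emph{species sampling process} with uniform base measure (Pitman, 1996) is a random probability measure
\begin{equation}\label{ssp}
P=p_0\lambda+\sum_{i\ge1}p_i\delta_{U_i},\qquad p_i\ge0,\quad\sum_{i\ge0}p_i=1,
\end{equation}
where the $U_i$ are independent and identically distributed (i.i.d.) with law $\lambda$ and are independent of the weights. The law of the weights is arbitrary. This class contains the uniform empirical distribution, the two-parameter Poisson-Dirichlet processes and all homogeneous normalized completely random measures with base $\lambda$.

A \emph{$\delta$-grid} $\mathbf u$ is a sequence $0=u_0<\dots<u_m=1$ with $u_j-u_{j-1}\ge\delta$ for all $j$. Let $d_a(P,\mathbf u)\in[0,1]$ be the total variation distance between the laws of
\[
\big(\sqrt a\,(P^{-1}(u_j)-u_j)\big)_{0<j<m}\quad\text{and}\quad\big(B(u_j)\big)_{0<j<m},
\]
and define
\[
\Delta_a(P,\delta)=\sup\{d_a(P,\mathbf u):\mathbf u\text{ is a $\delta$-grid}\}.
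\]
This quantity is nonincreasing in $\delta$. Put $\Psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Suppose that $\delta=\delta_a\in(0,1/2]$ satisfies
\begin{equation}\label{c}
\frac1{a\,\delta^{3/2}}\to c\in[0,\infty].
\end{equation}
Our main results are
\begin{equation}\label{main}
\Delta_a(P_{\lambda,a},\delta)\to\Psi\Big(\frac{\sqrt3\,c}8\Big)
\qquad\text{and}\qquad
\inf_P\Delta_a(P,\delta)\to\Psi\Big(\frac c8\Big),
\end{equation}
where the infimum is over all processes (\ref{ssp}). For $c<\infty$ it is attained in the limit by $P_{\lambda,a-1/(2\delta)}$.

All limits are taken as $a\to\infty$. For distributions on $[0,1]$ we use the convention $P^{-1}(0)=0$, $P^{-1}(1)=1$. The symbol $\Ot(z)$ denotes a quantity bounded in absolute value by $Cz(\log a)^C$, with a nonrandom constant $C$ that does not depend on $a$ or on a running index.

Section 2 gives the limiting distance for the normalized inverse-Gaussian process. Section 3 states the lower bound, and a necessary condition for passing the square-root barrier. Both are derived in Section 4 from a single test. Section 5 comments on the scope of the results. The two longest proofs are in the appendix.

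\section{Total Variation Limits for the Normalized Inverse-Gaussian Quantile Process}
Let $M$ be the running maximum of $W$ and let $T=\sigma(a)$. By (\ref{def}),
\begin{equation}\label{max}
P_{\lambda,a}^{-1}(u)=M(uT)/a .
\end{equation}
This relation is classical; see Vellaisamy and Kumar (2011). Given $T$, the path of $W$ on $[0,T]$ is a first passage bridge (Bertoin, Chaumont and Pitman, 2003). Conditioning on $T$ is also how Pitman (2003) and Cerquetti (2026) describe the weights of the process. We use it to obtain an exact likelihood ratio.

For a grid $\mathbf u$ put $l_j=u_j-u_{j-1}$, and encode the quantiles of $P$ by
\[
w_j=\frac{P^{-1}(u_j)-P^{-1}(u_{j-1})}{l_j}-1,\qquad 1\le j\le m .
\]
Let $\gamma_A$ be the law of the vector $\big((B(u_j)-B(u_{j-1}))/(l_j\sqrt A)\big)_{j\le m}$. Both vectors lie in the hyperplane $\sum l_jw_j=0$, and $d_a(P,\mathbf u)$ is the distance between the law of $w$ and $\gamma_a$.

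\begin{lemma}\label{L1}
Let $P=P_{\lambda,a}$ and $A=a^2/T$. On the set $\{\min_jw_j>-1\}$, the conditional law of $w$ given $A$ has, with respect to $\gamma_A$, the density
\begin{equation}\label{LR}
\Lambda_A(w)=2^{m-1}\int_{(0,\infty)^{m-1}}\prod_{j=1}^m\Big(1+w_j+\frac{s_j}{Al_j}\Big)\exp\Big\{-(1+w_j)s_j-\frac{s_j^2}{2Al_j}\Big\}\,dz_1\cdots dz_{m-1},
\end{equation}
where $s_j=z_{j-1}+z_j$ and $z_0=z_m=0$.
\end{lemma}

\begin{proof}
The Girsanov density at time $T$ is a function of $T$, so the drift may be removed once $T$ is given. Multiply space by $a/T$ and time by $(a/T)^2$. This gives a standard Brownian motion conditioned to reach the level $A$ for the first time at time $A$. Over the $j$th cell its maximum increases by $y_j=Al_j(1+w_j)$. Let $z_j$ be the gap between the maximum and the path at time $Au_j$.

Put $\varphi_t(x)=x(2\pi t^3)^{-1/2}e^{-x^2/(2t)}$. For unconditioned Brownian motion and $j<m$, the reflection principle shows that, given the past, $(y_j,z_j)$ has density $2\varphi_{Al_j}(y_j+s_j)$ on $(0,\infty)^2$. The last cell contributes the first passage density $\varphi_{Al_m}(y_m+s_m)$. Hence, where all $y_j$ are positive, the conditional density of $(y_1,\dots,y_{m-1})$ is
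\[
\frac{2^{m-1}}{\varphi_A(A)}\int\prod_{j=1}^m\varphi_{Al_j}(y_j+s_j)\,dz .
\]
Under $\gamma_A$ the density is $(2\pi A)^{1/2}\prod_j(2\pi Al_j)^{-1/2}e^{-Al_jw_j^2/2}$. Dividing, and using $\sum l_j=1$ and $\sum l_jw_j=0$, gives (\ref{LR}).
\end{proof}

The next proposition evaluates the distance for general grids and allows a small change of the concentration parameter. It is proved in the appendix.

\begin{proposition}\label{P1}
Suppose that $a\delta^{3/2}$ is bounded away from zero. For each $a$, let $\mathbf u$ be a $\delta$-grid and let $|\varepsilon|\le1/(a\delta)$. Put $h_j=al_j$ and
\begin{equation}\label{v}
v=\frac12\sum_{j=1}^m\Big(\varepsilon-\frac1{2h_j}\Big)^2+\frac1{16}\sum_{j=1}^{m-1}\frac1{h_jh_{j+1}} .
\end{equation}
Then $d_a(P_{\lambda,a(1-\varepsilon)},\mathbf u)-\Psi(\sqrt v/2)\to0$.
\end{proposition}

\begin{theorem}\label{T1}
Assume (\ref{c}). Then
\begin{enumerate}[(i)]
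\item $\Delta_a(P_{\lambda,a},\delta)\to\Psi(\sqrt3\,c/8)$, and $d_a(P_{\lambda,a},\mathbf u)$ has the same limit when $\mathbf u$ consists of $\lfloor1/\delta\rfloor$ equal cells;
\item if $c<\infty$, then $\Delta_a(P_{\lambda,a-1/(2\delta)},\delta)\to\Psi(c/8)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c<\infty$ and $h=a\delta$, so that $a/h^3\to c^2$. Proposition \ref{P1} holds for every choice of grids, hence uniformly over them. For $\varepsilon=0$ we have $v\le3m/(16h^2)\le3a/(16h^3)$. For $\varepsilon=1/(2h)$, put $x_j=h/h_j\in(0,1]$. The function $x\{2(1-x)^2+x^2\}$ is increasing and equals $1$ at $x=1$. Since $2x_jx_{j+1}\le x_j^2+x_{j+1}^2$, we get
\[
v\le\frac1{16h^2}\sum_j\{2(1-x_j)^2+x_j^2\}\le\frac1{16h^2}\sum_j\frac1{x_j}=\frac a{16h^3}.
\]
Both bounds are attained up to $o(1)$ by $\lfloor1/\delta\rfloor$ equal cells. This proves the theorem for $c<\infty$. If $c=\infty$, pass to subgrids whose cells, apart from the last, have a common length asymptotic to $(c'a)^{-2/3}$. This cannot increase the distance, and $c'$ may be taken arbitrarily large.
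\end{proof}

The following corollary is the total variation form of (\ref{AZ}).

\begin{corollary}\label{C1}
Let $0<p<q<1$. Suppose that $G=H^{-1}$ has three continuous derivatives, with $G'>0$, in a neighborhood of $[p,q]$. Let $u_j=p+j(q-p)/m$ for $0\le j\le m$, where $m^{3/2}/a\to c\in[0,\infty]$. Then the total variation distance between the laws of $(Q_{H,a}(u_j))_j$ and $(G'(u_j)B(u_j))_j$ converges to
\[
\Psi\Big(\frac{\sqrt3\,c}{8(q-p)}\Big).
\]
In particular, it tends to zero if and only if $m=o(a^{2/3})$.
\end{corollary}

\begin{proof}
By the subgrid argument above, we may assume $c<\infty$. For $H=\lambda$ the claim follows from Proposition \ref{P1}, because the cells $[0,p]$ and $[q,1]$ contribute $o(1)$ to $v$. In general $P_{H,a}^{-1}=G\circ P_{\lambda,a}^{-1}$, so
\[
Q_{H,a}(u)=G'(u)F(u,Q_{\lambda,a}(u)),\qquad F(u,x)=\frac{\sqrt a\,\{G(u+x/\sqrt a)-G(u)\}}{G'(u)} .
\]
For a small fixed $\varrho>0$, the map $\mathbf F(x)=(F(u_j,x_j))_j$ is injective on $\{\max|x_j|\le\varrho\sqrt a\}$. By (\ref{max}), this box contains $(Q_{\lambda,a}(u_j))_j$ with probability tending to one, and the same holds for $(B(u_j))_j$. So it suffices to show that $\mathbf F$ changes the law of $(B(u_j))_j$ by $o(1)$. Let $g$ be the density of this vector. By Scheff\'e's argument, it is enough that
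\[
L(x)=\log\frac{g(\mathbf F(x))\prod_j\partial_xF(u_j,x_j)}{g(x)}\to0\quad\text{in probability under }g .
\]

Put $l=(q-p)/m$. With probability tending to one, $|x_j|\le\log a$ and $|x_j-x_{j-1}|\le\sqrt l\log a$ for all $j$. For $|x|\le\log a$, each of $F-x$, $\partial_xF-1$, $\partial_x^2F$ and $\partial_uF$ is $\Ot(a^{-1/2})$. With $e_j=\partial_xF(u_j,x_j)-1$, this gives
\[
F(u_j,x_j)-F(u_{j-1},x_{j-1})=(1+e_{j-1})(x_j-x_{j-1})+\Ot(l/\sqrt a),
\]
and therefore
\[
L(x)=\sum_{j=1}^me_{j-1}\Big\{1-\frac{(x_j-x_{j-1})^2}l\Big\}+\Ot\big(\sqrt{m/a}\big).
\]
Set $e_j=0$ when $|x_j|>\log a$. Under Wiener measure the sum is then a martingale with variance $\Ot(m/a)\to0$. On $[0,q]$ the law of $B$ is absolutely continuous with respect to Wiener measure, so the claim follows.
\end{proof}

\noindent\textbf{Remark 1.} The gain belongs to the quantiles; the cell masses in Remark 1 of Al Labadi and Zarepour (2012) do not share it. Let $m\to\infty$ with $m\le a$. The masses that $P_{\lambda,a}$ gives to $m$ equal cells are proportional to i.i.d.\ inverse-Gaussian variables with skewness $3\sqrt{m/a}$ and bounded standardized moments. Their sample skewness is $3\sqrt{m/a}+O_p(m^{-1/2})$, while that of the increments of $B$ is $O_p(m^{-1/2})$. Thus, for the cell masses, the distance tends to one when $m/\sqrt a\to\infty$.

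\section{A Lower Bound for All Species Sampling Processes}
In this section $P_a$ is any family of processes of the form (\ref{ssp}). The law of the weights may depend on $a$ and $\delta$ in any way, and no moment condition is imposed.

\begin{theorem}\label{T2}
Under (\ref{c}),
\[
\liminf_{a\to\infty}\Delta_a(P_a,\delta)\ge\Psi(c/8).
\]
In particular, $\Delta_a(P_a,\delta)\to1$ whenever $\delta=o(a^{-2/3})$.
\end{theorem}

Theorems \ref{T1} and \ref{T2} together give (\ref{main}). The next theorem shows that most familiar processes fail much earlier. Define
\[
\kappa_q=a^{q-1}\sum_{i\ge1}p_i^q,\qquad q\ge2 .
\]

\begin{theorem}\label{T3}
If $\delta=o(a^{-1/2})$, then for every $\epsilon>0$,
\[
\Delta_a(P_a,\delta)\ge\Pr\{|\kappa_2-1|+|\kappa_3-3|>\epsilon\}-o(1).
\]
\end{theorem}

\noindent\textbf{Example 1.} Suppose that $\sum p_i^3/(\sum p_i^2)^2=\kappa_3/\kappa_2^2$ converges in probability to a constant other than $3$. Then Theorem \ref{T3} gives $\Delta_a(P_a,\delta)\to1$ for all $\delta=o(a^{-1/2})$. For the empirical distribution this ratio is $1$.

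For a normalized subordinator with L\'evy density $b\,x^{-1-\alpha}e^{-x}$, where $\alpha\in[0,1)$ is fixed and $b\to\infty$, the law of large numbers gives the limit
\[
\frac{\Gamma(1-\alpha)\Gamma(3-\alpha)}{\Gamma(2-\alpha)^2}=\frac{2-\alpha}{1-\alpha}.
\]
This is $2$ for the Dirichlet process, and it equals $3$ only for $\alpha=1/2$. So among the normalized generalized gamma processes with fixed index and large concentration, only the normalized inverse-Gaussian process passes the square-root barrier.

Finally, consider the finite sum in Section 5 of Al Labadi and Zarepour (2012), with $N$ terms and $a/N\to\gamma\in(0,\infty)$. Up to order, its weights are normalized i.i.d.\ inverse-Gaussian variables with mean and variance $a/N$. The ratio tends to $(\gamma^2+3\gamma+3)/(\gamma+1)^2<3$, so a number of terms proportional to $a$ does not preserve the property.

\section{A Test Based on Adjacent Quantile Spacings}
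The idea behind both theorems is as follows. When $\kappa_2\to1$, the third moment of a rescaled quantile spacing is proportional to $3-\kappa_3$, while the covariance of adjacent spacings is about $\kappa_3/6-1/4$. These cannot both vanish. The two expressions are analogues of the cumulant expansions of renewal theory (Smith, 1959). We need them uniformly over arbitrary weights, and we achieve this by drawing the grid at random. The use of a maximum and a third moment as test statistics follows Carpentier, Duval and Mariucci (2021). The covariance has no counterpart in their setting of independent increments.

Put $h=a\delta$, and assume throughout this section that
\begin{equation}\label{range}
h\ge a^{1/4},\qquad h=o(\sqrt a).
\end{equation}
We call the case $a/h^3\to c^2\in(0,\infty)$ \emph{critical}. Fix $\eta\in(0,1/4)$ and an infinitely differentiable density $f_0$ on $\mathbb R$ supported in $[1,1+\eta]$. Constants may depend on both. Let
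\[
n=\Big\lfloor\frac{(1-\eta)a}{(1+\eta)h}\Big\rfloor ,
\]
and let $h_1,\dots,h_n$ be i.i.d.\ with density $f(x)=f_0(x/h)/h$ and mean $\bar h$, independent of $P$ and $B$. Put $t_j=h_1+\dots+h_j$. Divide $[t_n,a]$ into $\lfloor(a-t_n)/h\rfloor$ equal cells, of lengths $h_{n+1},\dots,h_m$ and with right endpoints $t_{n+1},\dots,t_m$. Every $h_j$ lies in $[h,2h]$, and $u_j=t_j/a$ is a $\delta$-grid.

Let $\Pr_P$ and $\Pr_B$ denote the joint laws of the grid and of $(X_j)_{j\le m}$ when, respectively,
\[
X_j=a\{P^{-1}(u_j)-P^{-1}(u_{j-1})\}-h_j\quad\text{and}\quad X_j=\sqrt a\,\{B(u_j)-B(u_{j-1})\}.
\]
Conditioning on the grid shows that, for every event $\mathcal E$,
\begin{equation}\label{test}
\Delta_a(P,\delta)\ge{\Pr}_B(\mathcal E)-{\Pr}_P(\mathcal E).
\end{equation}
Put $\omega=\min\{\log a,(\sqrt a/h)^{1/3}\}$, so that $\omega\to\infty$ and $\omega h/\sqrt a\to0$. Let $\mathcal A$ be the event on which
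\begin{gather}
\max_{j\le m}|X_j|\le\sqrt h\log a,\qquad\max_{j\le m}|X_1+\dots+X_j|\le\sqrt a\log a,\label{A1}\\
\Big|\sum_{j\le n}X_j^2-n\bar h\Big|+\Big|\sum_{j\le n}X_j^3\Big|\le\omega h\sqrt a,\label{A2}
\end{gather}
and define
\[
\mathcal T=\frac1{\bar h\sqrt n}\sum_{j=1}^{n-1}X_jX_{j+1}.
\]

\begin{lemma}\label{L2}
We have $\Pr_B(\mathcal A)\to1$, and $\mathcal T\overset d\to N(0,1)$ under $\Pr_B$.
\end{lemma}

\begin{proof}
Gaussian tail bounds give (\ref{A1}). Write $X_j=N_j-h_j\zeta$, where, given the grid, the $N_j$ are independent $N(0,h_j)$ variables and $\zeta=a^{-1}\sum_{j\le m}N_j=O_p(a^{-1/2})$. The variables $N_j/\sqrt{\bar h}$, $j\le n$, are i.i.d.\ and symmetric with unit variance, and their law does not depend on $a$. Expanding the products gives $\sum_{j\le n}X_j^2=n\bar h+O_p(h\sqrt n)$, $\sum_{j\le n}X_j^3=O_p(h\sqrt a)$ and $\sum_{j<n}X_jX_{j+1}=\sum_{j<n}N_jN_{j+1}+O_p(h)$. The central limit theorem for $1$-dependent sequences applies to the last sum.
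\end{proof}

The next proposition is the main step. Its proof is in the appendix.

\begin{proposition}\label{P2}
Along a sequence $a\to\infty$, let $P=P_a$ have nonrandom weights, and suppose that $\liminf\Pr_P(\mathcal A)>0$. Then $\kappa_2\to1$ and $\kappa_3\to3$. In the critical case we also have, under $\Pr_P$,
\[
\mathcal T-\frac{\sqrt n}{4\bar h}\overset d\to N(0,1).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T2}]
By monotonicity in $\delta$ we may assume $0<c<\infty$, which is the critical case. Then $\sqrt n/(4\bar h)$ tends to a constant $\beta$, and $\beta\to c/4$ as $\eta\to0$. Let $\mathcal E=\mathcal A\cap\{\mathcal T\le\beta/2\}$. By Lemma \ref{L2}, $\Pr_B(\mathcal E)\to\Phi(\beta/2)$.

Every sequence of nonrandom weights has a subsequence along which either $\Pr_P(\mathcal A)\to0$ or Proposition \ref{P2} applies. Hence $\Pr_P(\mathcal E)\le\Phi(-\beta/2)+o(1)$ uniformly over nonrandom weights. Conditioning on the weights extends this to all processes (\ref{ssp}). By (\ref{test}), $\liminf\Delta_a(P_a,\delta)\ge\Psi(\beta/2)$. Now let $\eta\to0$.
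\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Increasing $\delta$ if necessary, we may assume (\ref{range}). By Proposition \ref{P2}, $\Pr_P(\mathcal A)\to0$ uniformly over nonrandom weights with $|\kappa_2-1|+|\kappa_3-3|>\epsilon$. Condition on the weights, and apply Lemma \ref{L2} and (\ref{test}) with $\mathcal E=\mathcal A$.
\end{proof}

\section{Concluding Remarks}
Under the conditions of Corollary \ref{C1}, the Gaussian limit (\ref{AZ}) may be used for every measurable function of $o(a^{2/3})$ equally spaced quantiles, with no continuity or differentiability required of the function.

Theorem \ref{T2} has two restrictions. It concerns the worst grid with a given minimal spacing, and we do not know the best constant when the weights may be adapted to one prescribed grid. It also concerns the Brownian bridge itself. Since the obstruction at the scale $a^{-2/3}$ is a covariance, a Gaussian law with a corrected covariance might remain valid on finer grids. We leave this question open.

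\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Proof of Proposition \ref{P1}:}
Put $h=a\delta$ and $a'=a(1-\varepsilon)$. By assumption $a=O(h^3)$. Hence $m=O(h^2)$ and $m=O(a^{2/3})$, and $v$ is bounded. Passing to a subsequence, we may assume $v\to v_0$. We apply Lemma \ref{L1} with $T=\sigma(a')$ and $A=a'^2/T$. In this proof $E$ denotes expectation under $\gamma_a$. Under this law $\xi=(\sqrt{h_j}\,w_j)_j$ is a standard Gaussian vector on a hyperplane of $\mathbb R^m$.

\smallskip
\emph{Step 1: localization.} Let $K=\{w\in\mathbb R^m:\max|w_j|\le h^{-2/5}\}$. Since $Ew_j^2\le1/h$, we have $\gamma_a(K)\to1$. The variable $T$ has mean and variance $a'$. Thus, with probability tending to one, $|T/a'-1|\le a^{-1/2}\log a$ and
\[
|W(t)-W(s)-(t-s)|\le\sqrt{1+t-s}\,\log a\qquad(0\le s\le t\le2a).
\]
The second bound follows from a union bound over pairs of integers and over unit intervals. It implies $M-W\le\log^2a$ on $[0,2a]$. By (\ref{max}) we then have $\max|w_j|=O(h^{-1/2}\log a)$, so $w\in K$.

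Consequently, outside a set of values of $A$ whose probability tends to zero, we have uniformly
\begin{equation}\label{good}
A/a'-1=\Ot(a^{-1/2}),\qquad\Pr(w\in K\mid A)=1-o(1).
\end{equation}
The estimates below are uniform over these values of $A$.

\smallskip
\emph{Step 2: $\log\Lambda_A$ is nearly quadratic.} Formula (\ref{LR}) defines $\Lambda_A$ on all of $K$. It can be written as
\[
\Lambda_A(w)=2^{m-1}\prod_{j=1}^m(1+w_j)\int\exp\Big\{-\sum_{j=1}^{m-1}(2+w_j+w_{j+1})z_j+\sum_{j=1}^mg_j(s_j,w_j)\Big\}\,dz,
\]
where
\[
g_j(s,w)=\log\Big(1+\frac s{Al_j(1+w)}\Big)-\frac{s^2}{2Al_j}.
\]
On $K$ we have $\partial_sg_j\le C/h$, $|\partial_sg_j|\le C(1+s)/h$ and $|\partial_wg_j|\le Cs/h$. Let $\langle\cdot\rangle$ denote the mean under the probability density in $z$ proportional to the integrand. Put $b_j=2+w_j+w_{j+1}-\partial_sg_j-\partial_sg_{j+1}$, which is at least $1$ for large $a$. Integration by parts in $z_j$ gives
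\[
\langle z_jb_j\rangle=1,\qquad\langle z_j^2b_j\rangle=2\langle z_j\rangle .
\]
Hence $\langle z_j\rangle\le1$ and $\langle z_j^2\rangle\le2$. Using these bounds in the first identity, we obtain
\[
\langle z_j\rangle=(2+w_j+w_{j+1})^{-1}+O(1/h).
\]
For $1<j<m$ and $w\in K$ it follows that
\[
\frac{\partial\log\Lambda_A}{\partial w_j}=\frac1{1+w_j}-\langle z_{j-1}\rangle-\langle z_j\rangle+O(1/h)=\frac{w_{j-1}-2w_j+w_{j+1}}4+O(h^{-4/5}).
\]
For $j=1$ and $j=m$ the derivative is $O(1)$. Define $r$ on $K$ by
\[
\log\Lambda_A(w)=-\frac14\sum_{j=1}^mw_j^2+\frac14\sum_{j=1}^{m-1}w_jw_{j+1}+r .
\]
As a function of $\xi$, it satisfies $|\nabla r|^2\le C(mh^{-8/5}+1)/h\to0$ on the convex set $K$. Extend $r$ to $\mathbb R^m$ with the same Lipschitz constant. By the Gaussian concentration inequality, $Ee^{t(r-Er)}\to1$ for every real $t$.

\smallskip
\emph{Step 3: the limit.} The density $d\gamma_A/d\gamma_a$ is proportional to $\exp\{(1-A/a)|\xi|^2/2\}$. By (\ref{good}), $\varepsilon'=1-A/a-\varepsilon$ satisfies $m\varepsilon'^2\to0$. Let $\Theta$ be the symmetric tridiagonal matrix with
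\[
\Theta_{jj}=\varepsilon-\frac1{2h_j},\qquad\Theta_{j,j+1}=\frac1{4\sqrt{h_jh_{j+1}}},
\]
and put
\[
\theta=\tfrac12\big(\xi^T\Theta\xi-E\,\xi^T\Theta\xi\big),\qquad\rho=r-Er+\tfrac12\varepsilon'\big(|\xi|^2-m+1\big).
\]
On $K$, the conditional law of $w$ given $A$ has density $C_Ae^{\theta+\rho}$ with respect to $\gamma_a$, for some constant $C_A$. By Step 2 and the Cauchy-Schwarz inequality, $e^\rho\to1$ in $L^2(\gamma_a)$.

Let $\nu_i$ be the eigenvalues of the compression of $\Theta$ to the hyperplane. Then $\max|\nu_i|=O(1/h)$ and $\frac12\sum\nu_i^2=\frac12\operatorname{tr}\Theta^2+O(h^{-2})=v+o(1)$. Therefore
\[
\log Ee^{t\theta}=-\tfrac12\sum_i\{\log(1-t\nu_i)+t\nu_i\}\to t^2v_0/2\qquad(t\in\mathbb R).
\]
It follows that $1_Ke^{\theta+\rho}-e^\theta\to0$ in $L^1(\gamma_a)$, and then (\ref{good}) forces $C_A\,Ee^\theta\to1$. So the conditional law of $w$ is within $o(1)$ of the law with density $e^\theta/Ee^\theta$. The latter does not depend on $A$, so the unconditional law of $w$ is also within $o(1)$ of it. With $Z\sim N(0,v_0)$, we conclude that
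\[
d_a(P_{\lambda,a'},\mathbf u)\to\tfrac12E\big|e^{Z-v_0/2}-1\big|=\Psi(\sqrt{v_0}/2).
\]
\hfill$\square$

\bigskip
\noindent\textbf{Preliminaries for Proposition \ref{P2}:}
From now on the weights are nonrandom, the hypothesis of Proposition \ref{P2} holds, and probabilities refer to $\Pr_P$. Put $S(x)=aP(x/a)$ for $0\le x\le a$. This function has drift $p_0$ and jumps $J_i=ap_i$ at the points $aU_i$, and $\kappa_q=a^{-1}\sum J_i^q$. Let $J^*=\max J_i$ and $\tau_j=aP^{-1}(u_j)$. Then $X_j=\tau_j-\tau_{j-1}-h_j$ and $S(\tau_j-)\le t_j\le S(\tau_j)$.

\begin{lemma}\label{L3}
For large $a$, we have $\kappa_2\le\log^3a$ and $J^*\le\sqrt h\log^2a$.
\end{lemma}

\begin{proof}
We may assume $J^*>0$. On $\mathcal A$, all differences $\tau_j-\tau_{j-1}$ lie in $[h/2,3h]$. Let $U$ be the position of a largest jump. Let $\tau_j$ be the last of the $\tau$'s strictly below $U$, and $\tau_k$ the first strictly above it. On $\mathcal A$ we have $k-j\le2$, both points are within $3h$ of $U$, and
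\begin{equation}\label{jump}
J^*\le S(\tau_k-)-S(\tau_j)\le t_k-t_j\le\tau_k-\tau_j+2\sqrt h\log a .
\end{equation}
Since $J^*$ is nonrandom, this gives $J^*\le4h$.

By (\ref{A1}) and the monotonicity of $S$, we also have $|S(a/2)-a/2|\le2\sqrt a\log a$ on $\mathcal A$. But $S(a/2)-a/2=\frac12\sum\pm J_i$ with independent fair signs. This sum has variance $a\kappa_2/4$, and its terms are at most $2h=o(\sqrt a)$ in size. If $\kappa_2>\log^3a$ along a subsequence, Lindeberg's theorem would give $\Pr(\mathcal A)\to0$ along it. This proves the first bound.

Let $S^\circ$ be $S$ without the jump at $U$, and put
\[
Y(x)=S^\circ(x)-S^\circ(U)-(1-J^*/a)(x-U).
\]
Given $U$, each of the processes $y\mapsto Y(U\pm y)/(1-y/a)$ is a martingale. Doob's inequality gives $\sup_{|x-U|\le3h}|Y(x)|=O_p(\sqrt{h\kappa_2})$. Hence (\ref{jump}) yields, on $\mathcal A$,
\[
J^*(1-6h/a)\le2\sqrt h\log a+O_p(\sqrt h\log^{3/2}a).
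\]
Since $\Pr(\mathcal A)$ is bounded away from zero, the second bound follows.
\end{proof}

For $0\le j\le n$, let $\mathcal F_j$ be generated by $h_1,\dots,h_j$, by $\tau_j$, and by the labels and positions of the jumps in $[0,\tau_j]$. Given $\mathcal F_j$, the positions of the remaining jumps are independent and uniform on $(\tau_j,a)$. This is the lack of memory of the exponential variables $-\log(1-U_i)$, applied at a stopping time. Define the overshoot $R_j=S(\tau_j)-t_j\in[0,J^*]$, and
\[
\mu(x)=\frac{a-S(x)}{a-x},\qquad\kappa_q(x)=\frac1{a-x}\sum_iJ_i^q\,1\{aU_i>x\},\qquad\mu_j=\mu(\tau_j).
\]
Let $x_0=(1-\eta/2)a$. On $[0,x_0]$, the processes $\mu(x)$ and $\kappa_q(x)$ are martingales. Their means are $1$ and $\kappa_q$, and their variances are at most $C\kappa_2/a$ and $C\kappa_{2q}/a$. Let $I_j$ be the indicator of the event that, for all $i\le j$,
\begin{equation}\label{reg}
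\tau_i\le x_0,\qquad|\mu_i-1|\le\omega\sqrt{\kappa_2/a},\qquad|\kappa_q(\tau_i)-\kappa_q|\le\omega\sqrt{\kappa_{2q}/a}\quad(q=2,3).
\end{equation}
If $\mu(x_0)\le2$, then $S(x_0)\ge(1-\eta)a\ge t_n$, so that $\tau_n\le x_0$. Doob's inequality therefore shows that $\Pr(I_n=1)\to1$.

\begin{lemma}\label{L4}
Let $1\le j\le n$. Write $E'=E(\,\cdot\mid\mathcal F_{j-1})$, $X=X_j$, $R=R_j$, $r=R_{j-1}$, $\mu=\mu_{j-1}$ and $\hk_q=\kappa_q(\tau_{j-1})$. On $\{I_{j-1}=1\}$ we have $\hk_3=\kappa_3+o(1+\kappa_3)$ uniformly and, for each fixed integer $k\ge0$,
\begin{align}
E'\{|X|^k(1+R)\}&=\Ot(h^{k/2}),\qquad E'\{|X|^kR^2\}=\Ot\big(h^{k/2}(1+\kappa_3)\big),\label{m0}\\
E'R&=\kappa_2/2+\Ot(h^{-1/2}),\label{mR}\\
E'X^2&=\kappa_2\bar h+\Ot\big(\sqrt h\,(1+r)\big),\label{m2}\\
E'X^3&=\bar h\big(\tfrac92\kappa_2^2-3\kappa_2r-\hk_3\big)+O(\kappa_2h^2|\mu-1|)+\Ot\big(\sqrt h\,(1+\kappa_3+r^2)\big).\label{m3}
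\end{align}
If $\kappa_2\le2$, then also
\begin{equation}\label{m6}
E'X^6\le Ch^3(1+\kappa_3)+\Ot\big(h^{5/2}(1+r)\big).
\end{equation}
In the critical case,
\begin{align}
E'X&=\kappa_2/2-r-(\mu-1)\bar h+\Ot(1/h),\label{m1}\\
E'(XR)&=\kappa_2(\kappa_2-r)/2-\hk_3/6+\Ot(h^{-1/2}).\label{mXR}
\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{L3}, $\kappa_4=\Ot(h)$ and $\kappa_6=\Ot(h^{3/2}\kappa_3)$. So (\ref{reg}) and (\ref{range}) give
\begin{equation}\label{hat}
\mu-1=\Ot(a^{-1/2}),\qquad\hk_2-\kappa_2=\Ot\big(\sqrt{h/a}\big),\qquad\hk_3-\kappa_3=\Ot\big(h^{-1/4}\sqrt{\kappa_3}\big).
\end{equation}
This proves the claim about $\hk_3$. It also shows that $\hk_2=\Ot(1)$ and $\hk_3\le J^*\hk_2=\Ot(\sqrt h)$.

\smallskip
\emph{An exact formula.} Put $b=a-\tau_{j-1}\ge\eta a/2$. The process $S(\tau_{j-1}+x)-S(\tau_{j-1})$, $0\le x\le b$, has total mass $b\mu$. It first reaches the level $h_j-r\in(0,b\mu)$ at $x=h_j+X$, with overshoot $R$.

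Choose a remaining jump $J_i$ with probability $J_i/(b\mu)$ and call it $J$. With the residual probability $p_0/\mu$, choose no jump and put $J=0$. Let $V$ be uniform on $[0,J]$ and let $s=r+V$. Let $S^\circ(x)$ now denote the above process without the chosen jump, and put $Z_x=S^\circ(x)+s-x$. Then, for measurable $\psi$ bounded on bounded sets,
\begin{equation}\label{exact}
E'\psi(X,R)=\mu\,E'\int_0^bf(x+Z_x)\,\psi(-Z_x,J-V)\,dx .
\end{equation}
To see this, integrate over the value $t$ of $h_j$ with density $f(t)$. If the jump $J_i$ is at $x$, the values of $t$ for which it causes the crossing are $t=r+S^\circ(x)+y$ with $0<y\le J_i$. For these, $X=x-t$ and $R=J_i-y$. The position $x$ has density $1/b$ and is independent of the other jumps. Summing over $i$ gives the part of (\ref{exact}) with $J>0$. For the values of $t$ crossed by the drift we have $dt=p_0\,dx$ and $R=0$, which gives the part with $J=0$.

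From the definition of $(J,V)$,
\begin{equation}\label{V}
\mu E'V^q=\mu E'(J-V)^q=\frac{\hk_{q+1}}{q+1}\quad(q=1,2),\qquad\mu E'\{V(J-V)\}=\frac{\hk_3}6 .
\end{equation}

\smallskip
\emph{Moments of $Z_x$.} Let $E''$ denote expectation given $\mathcal F_{j-1}$, the chosen jump and $V$. Write
\[
Z_x=\zeta_x+s+ex,\qquad e=\mu-1-J/b=\Ot(a^{-1/2}),\qquad s=\Ot(\sqrt h).
\]
Here $\zeta_x$ is the sum, over the other remaining jumps, of $J_i$ times an independent centered Bernoulli variable with parameter $x/b$. Let $x\le4h$, so that $ex=\Ot(1)$. Rosenthal's inequality gives, for $k\ge2$,
\begin{equation}\label{ros}
E''|\zeta_x|^k\le C_k\{(h\hk_2)^{k/2}+h\hk_k\}=\Ot(h^{k/2}).
\end{equation}
Thus $E''|Z_x|^k=\Ot(h^{k/2})$ for every $k$. Adding the cumulants of the Bernoulli variables gives
\begin{equation}\label{cum}
E''\zeta_x^2=\hk_2x+\Ot(h^2/a),\quad E''\zeta_x^3=\hk_3x+\Ot(\sqrt h),\quad E''\zeta_x^4=3\hk_2^2x^2+\Ot(h+h^{3/2}\hk_3).
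\end{equation}

The function $x+Z_x$ is nondecreasing, and $f$ vanishes beyond $2h$. So the range $x>4h$ contributes to (\ref{exact}) only if $Z_{4h}\le-2h$. By the moment bounds and $h\ge a^{1/4}$, the conditional probability of this event is smaller than any fixed negative power of $a$. Since $|Z_x|\le2a$, that range is negligible. Now $f\le C/h$, so (\ref{exact}) and (\ref{V}) give (\ref{m0}). They also give (\ref{m6}), by (\ref{ros}) and the bounds $h\hk_6=\Ot(h^{5/2}\hk_3)$ and $(s+ex)^6=\Ot(h^{5/2}(1+s))$.

\smallskip
\emph{Expansions.} Put $A_k=E''\int_0^bf(x+Z_x)Z_x^k\,dx$. Since $|f^{(i)}|\le C_ih^{-i-1}$, Taylor's formula gives, for each fixed $N\ge1$,
\begin{equation}\label{tay}
A_k=\sum_{i<N}\frac1{i!}\int f^{(i)}(x)\,E''Z_x^{k+i}\,dx+\Ot(h^{(k-N)/2}).
\end{equation}
By (\ref{cum}),
\begin{align*}
E''Z_x^2&=\hk_2x+(s+ex)^2+\Ot(h^2/a),\\
E''Z_x^3&=\hk_3x+3\hk_2x(s+ex)+(s+ex)^3+\Ot(\sqrt h),\\
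E''Z_x^4&=3\hk_2^2x^2+\Ot\big(h(1+s^2)+h^{3/2}\hk_3\big).
\end{align*}
Use (\ref{tay}) with $N=1$ for $k=0,2$ and with $N=2$ for $k=3$. Since $\int x^2f'(x)\,dx=-2\bar h$, we obtain
\begin{align*}
A_0&=1+\Ot(h^{-1/2}),\qquad A_2=\hk_2\bar h+\Ot\big(\sqrt h\,(1+s)\big),\\
A_3&=\bar h\,(\hk_3+3\hk_2s-6\hk_2^2)+O(\hk_2h^2|\mu-1|)+\Ot\big(\sqrt h\,(1+\hk_3+s^2)\big).
\end{align*}
By (\ref{exact}), $E'R=\mu E'\{(J-V)A_0\}$, $E'X^2=\mu E'A_2$ and $E'X^3=-\mu E'A_3$. Together with (\ref{hat}) and (\ref{V}), this proves (\ref{mR})--(\ref{m3}).

In the critical case, $\mu-1$ and $e$ are $\Ot(h^{-3/2})$, and $\hk_2=\kappa_2+\Ot(1/h)$. Use (\ref{tay}) with $k=1$ and $N=3$. The term $i=0$ is $s+e\bar h$. The term $i=1$ is $-\hk_2-2e(s+e\bar h)+\Ot(h/a)$. The term $i=2$ is $\Ot(h^{-3/2})$, because $E''Z_x^3$ differs by $\Ot(\sqrt h)$ from an affine function of $x$, and affine functions integrate to zero against $f''$. Hence
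\[
A_1=r+V-\kappa_2+(\mu-1)\bar h+\Ot(1/h).
\]
Since $E'X=-\mu E'A_1$ and $E'(XR)=-\mu E'\{(J-V)A_1\}$, (\ref{V}) gives (\ref{m1}) and (\ref{mXR}).
\end{proof}

\bigskip
\noindent\textbf{Proof of Proposition \ref{P2}:}
Write $E_j=E(\,\cdot\mid\mathcal F_j)$. Since $\Pr(I_n=1)\to1$, the indicators $I_j$ may be inserted in any sum. Recall that $n$ is of order $a/h$, so that $h/n\to0$, and that the right side of (\ref{A2}) is $o(n\bar h)$. From (\ref{m0}), $I_j\le I_{j-1}$ and $R_0=0$, we get
\begin{equation}\label{ER}
E(I_jR_j)=\Ot(1),\qquad E(I_jR_j^2)=\Ot(1+\kappa_3).
\end{equation}

\smallskip
\emph{Step 1: $\kappa_2\to1$.} By (\ref{m0}), the martingale $\sum_{j\le n}I_{j-1}(X_j^2-E_{j-1}X_j^2)$ has variance $\Ot(nh^2)$. With (\ref{m2}) and (\ref{ER}), this gives
\begin{equation}\label{qv}
\frac1{n\bar h}\sum_{j\le n}X_j^2=\kappa_2+o_p(1).
\end{equation}
Since $\kappa_2$ is nonrandom and $\Pr(\mathcal A)$ is bounded away from zero, (\ref{A2}) forces $\kappa_2\to1$.

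\smallskip
\emph{Step 2: $\kappa_3\to3$.} The martingale $\sum_{j\le n}I_{j-1}(R_j-E_{j-1}R_j)$ has variance $\Ot(n\sqrt h)=o(n^2)$. So (\ref{mR}) gives $n^{-1}\sum_{j\le n}R_{j-1}=1/2+o_p(1)$. By (\ref{m6}) and (\ref{ER}), the martingale $\sum_{j\le n}I_{j-1}(X_j^3-E_{j-1}X_j^3)$ has variance at most
\[
Cnh^3(1+\kappa_3)=o\big(n^2h^2(1+\kappa_3)\big).
\]
Moreover, $h|\mu_j-1|\le C\omega h/\sqrt a\to0$ on $\{I_j=1\}$. Hence (\ref{m3}) and (\ref{ER}) yield
\[
\frac1{n\bar h}\sum_{j\le n}X_j^3=3-\kappa_3+o_p(1+\kappa_3).
\]
By (\ref{A2}), $(3-\kappa_3)/(1+\kappa_3)\to0$, that is, $\kappa_3\to3$.

\smallskip
\emph{Step 3: the fluctuation of $\mathcal T$.} Assume now the critical case. On $\{I_n=1\}$,
\begin{equation}\label{split}
\sum_{j<n}X_jX_{j+1}=\sum_{j<n}D_j+\sum_{j<n}X_jE_jX_{j+1},\qquad D_j=I_jX_j(X_{j+1}-E_jX_{j+1}).
\end{equation}
The $D_j$ are martingale differences. By (\ref{m2}) and (\ref{m1}), on $\{I_j=1\}$ the conditional variance of $X_{j+1}$ given $\mathcal F_j$ is $\kappa_2\bar h+\Ot(\sqrt h(1+R_j))$. So (\ref{m0}) and (\ref{qv}) give
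\[
\sum_{j<n}E_jD_j^2=n\bar h^2(1+o_p(1)),\qquad\sum_{j<n}ED_j^4=\Ot(nh^4)=o(n^2\bar h^4).
\]
By the martingale central limit theorem, $(\bar h\sqrt n)^{-1}\sum_{j<n}D_j\overset d\to N(0,1)$.

\smallskip
\emph{Step 4: the shift of $\mathcal T$.} From the definition of $\mu_j$,
\[
(a-\tau_j)(\mu_j-\mu_{j-1})=\mu_{j-1}(h_j+X_j)-(h_j+R_j-R_{j-1}).
\]
On $\{I_j=1\}$ this gives $(\mu_j-\mu_{j-1})\bar h=\Ot(h^{-2}(|X_j|+\sqrt h))$. By (\ref{m1}), on the same event,
\[
X_jE_jX_{j+1}=\Gamma_j+\Ot\Big(\frac{|X_j|}h+\frac{X_j^2}{h^2}\Big),\qquad\Gamma_j=I_{j-1}X_j\Big\{\frac{\kappa_2}2-R_j-(\mu_{j-1}-1)\bar h\Big\}.
\]
By (\ref{m0}), the error terms sum to $o_p(n)$. Also $E\Gamma_j^2=\Ot(h)$, and $n$ is of order $h^2$, so $\sum_{j<n}(\Gamma_j-E_{j-1}\Gamma_j)=o_p(n)$. When (\ref{m1}) and (\ref{mXR}) are substituted in $E_{j-1}\Gamma_j$, the two terms $\kappa_2R_{j-1}/2$ cancel, and
\[
E_{j-1}\Gamma_j=I_{j-1}\Big\{\frac{\kappa_3}6-\frac{\kappa_2^2}4+o(1)+\Ot\big(h^{-1/2}(1+R_{j-1})\big)\Big\}.
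\]
By Steps 1 and 2 and (\ref{ER}), the last sum in (\ref{split}) is therefore $n/4+o_p(n)$. Since $\sqrt n/\bar h$ is bounded, it contributes $\sqrt n/(4\bar h)+o_p(1)$ to $\mathcal T$. With Step 3, this proves the proposition. \hfill$\square$

\end{document}
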